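\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\begin{document}
\title{Near-capacity slotted scheduling in wireless networks with lag bounded by the induced star number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given a conflict graph and a fixed vector of link rates that is feasible when time is infinitely divisible, we study how closely these rates can be met in whole time slots. Greedy scheduling under the row constraints can lose a factor equal to the induced star number $\sigma$ of the graph. We show that this loss can be made additive. For every $\varepsilon\in(0,1)$ there is a slotted schedule in which, by every time $t$, every link of rate $\tau$ has received at least $(1-\varepsilon)\tau t-O(\varepsilon^{-1}\sigma\log 2\sigma)$ slots. The additive term does not depend on the number of links, their degrees or their rates. The order $1/\varepsilon$ is optimal already for $\sigma=3$, and some dependence on $\sigma$ is necessary. A second schedule gives such a guarantee in every time window, with additive term $O(\varepsilon^{-1}\sigma\log(2\Delta/\varepsilon))$, where $\Delta$ is the maximum degree. Both schedules are centralized and use a maximum weight independent set in each slot. The results extend to hypergraph interference. They also imply that the $\mu$-fold chromatic number is asymptotic to $\mu$ times the fractional chromatic number, uniformly over all graphs of bounded induced star number.
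\end{abstract}

\section{Introduction}

A flow that is admitted to a wireless network with a bandwidth guarantee needs to receive that bandwidth on a useful time scale. A video stream, for instance, stalls whenever its cumulative service falls too far behind its playback rate, whatever its long-run average may be.

\bigskip\noindent The usual model of admission control leaves this issue aside. Interference is described by a conflict graph, and a set of rates is declared feasible if it can be obtained by time-sharing among independent sets. Transmissions, however, take place in whole slots. One can convert a time-sharing solution into a periodic frame by clearing denominators, but exact frames may have to be exponentially long in the number of links \cite{Fisher}.

\bigskip\noindent The row constraints avoid this difficulty, since demands that satisfy them can be scheduled greedily. Their cost is in throughput. Ganesan \cite{Ganesan} proved that their worst-case loss is exactly the \emph{induced star number} of the conflict graph. We ask whether one can keep almost all of the throughput and still have a service guarantee that depends only on this local invariant. We show that one can.

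\bigskip\noindent Section~\ref{sec:model} states the problem. Section~\ref{sec:rule} develops a scheduling rule, and Section~\ref{sec:lag} proves the service guarantees. Lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:examples} treats particular interference models, and Section~\ref{sec:frac} gives the consequence for graph coloring.

\subsection{Model and problem formulation}\label{sec:model}

Let $G_C=(L,L')$ be a finite conflict graph on $n$ links. A set of links may be active together if and only if it is independent. Let $P_I$ be the convex hull of the characteristic vectors $\mathbf 1_I$ of the independent sets. A demand vector $\tau$ is \emph{feasible} if $\tau\in P_I$. Equivalently, there is a random independent set containing each link $v$ with probability $\tau_v$. Throughout, $\tau$ is fixed and known to the scheduler.

A \emph{slotted schedule} is a sequence $I_1,I_2,\ldots$ of independent sets. Let $N_v(s,t)$ be the number of indices $i$ with $s<i\le t$ and $v\in I_i$.

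\begin{Definition}
Let $\tau\in P_I$ and $0<\varepsilon<1$. A slotted schedule has \emph{lag} at most $B$ at load $1-\varepsilon$ if
\[ N_v(0,t)\ge(1-\varepsilon)\tau_v t-B\qquad\text{for all }v\in L\text{ and all integers }t\ge0.\]
It has \emph{window lag} at most $B$ if the same bound holds for $N_v(s,s+t)$, for all integers $s,t\ge0$.
\end{Definition}

\noindent Lag bounds the number of packets that a receiver must hold in advance to play a stored stream without interruption. Window lag bounds the queue of a source that produces data at the constant rate $(1-\varepsilon)\tau_v$.

\bigskip\noindent\textbf{Notation.} We write $\Gamma(v)$ for the set of neighbors of $v$, and $x(W)=\sum_{v\in W}x_v$. The smallest positive entry of $\tau$ is $\tau_{\min}$. The maximum degree is $\Delta$, and the induced star number is
\[\sigma=\max\{|I\cap\Gamma(v)|: v\in L,\ I\text{ independent}\}.\]
For a graph without edges we set $\sigma=\Delta=1$. Averaging over a random independent set gives
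\begin{equation}\label{eq:row}
x(\Gamma(v))\le\sigma\qquad(x\in P_I,\ v\in L),
\end{equation}
which is essentially the upper bound on the row constraints in \cite{Ganesan}. Finally, put
\[A(\sigma)=8\sigma\,(\lceil\log_2\sigma\rceil+3).\]

\subsection{Prior work and our contributions}

The row constraints come from \cite{Gupta,Hamdaoui}. With the analysis in \cite{Ganesan}, they give a frame of any length $K$ in which each link $v$ has $\lfloor K\tau_v/\sigma\rfloor$ slots. The same invariant, under the name interference degree, governs the throughput of maximal scheduling \cite{Chaporkar}. The maximum weight rule of Tassiulas and Ephremides \cite{TE} attains full throughput. Bounds on average delay that do not grow with the network are known for reduced throughput regions \cite{Neely} and for graphs of polynomial growth \cite{JungShah}.

\bigskip\noindent For worst-case guarantees, the model result is Tijdeman's chairman assignment theorem \cite{Tijdeman}, which gives lag less than one on a complete conflict graph. For general graphs, exponential weights give lag $O(\varepsilon^{-1}\log n)$, and random sampling gives near-optimal frames whose length contains a factor $\log n$; see, for example, \cite{BKO}. A related periodic scheduling problem has a constant bound for matroids and a tight logarithmic bound for general set systems \cite{Perpetual}. Fractional colorings with a bounded number of colors are constructed for several particular classes and bounds in \cite{BEP}. We know of no published bound independent of $n$ that holds near capacity for all graphs of bounded induced star number.

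The usual way to remove a factor $\log n$ is the Lov\'asz local lemma. It does not apply directly here, because a random independent set realizing $\tau$ may have strong correlations across the entire network.

\bigskip\noindent Our main result, Theorem~\ref{thm:lag}, is that every feasible demand vector on every conflict graph has a slotted schedule of lag at most $A(\sigma)/\varepsilon$ at load $1-\varepsilon$. Degrees may be unbounded, and the rates of neighboring links may differ by any factor. Theorem~\ref{thm:window} bounds the window lag, at the cost of a logarithmic dependence on $\Delta/\varepsilon$. Proposition~\ref{prop:kneser} and Theorem~\ref{thm:lower} show that the lag bound must grow with $\sigma$, and that its order in $\varepsilon$ is optimal for each fixed $\sigma\ge3$.

\bigskip\noindent The proof uses the regularized potential method of online learning \cite{CBL}. It also compares an optimal solution with the solutions obtained by overwriting part of it, as in the analysis of expansion moves \cite{BVZ}, and integrates over level sets, as in proofs of Cheeger's inequality. The new ingredient is a regularizer built from harmonic means along the edges of the conflict graph. Its curvature pays for the conflicts created by overwriting, while its range is bounded by the row sums \eqref{eq:row}.

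\section{A maximum weight rule}\label{sec:rule}

In this section we fix $x\in P_I$, $\eta\in(0,1)$ and $\kappa\ge1$, and put $m=\lceil\log_2(\sigma\kappa)\rceil$. The main theorem needs only the case $\kappa=1$.

\subsection{Harmonic means and the potential}

For $a,b\ge0$ let $H(a,b)=ab/(a+b)$, with $H(0,0)=0$. This function is continuous, symmetric and homogeneous of degree one, and
\[\tfrac12\min(a,b)\le H(a,b)\le\min(a,b).\]
At a point with $a_0,b_0>0$, its tangent plane is $(b_0^2a+a_0^2b)/(a_0+b_0)^2$. For $a+b>0$, direct expansion gives
\begin{equation}\label{eq:gap}
\frac{b_0^2a+a_0^2b}{(a_0+b_0)^2}-H(a,b)
=\frac{H(a_0,b_0)^2}{a+b}\Big(\frac a{a_0}-\frac b{b_0}\Big)^2 .
\end{equation}
In particular, $H$ is concave. Define
\[g(a,b)=\sum_{i=0}^mH(a,2^{-i}b)+\sum_{i=1}^mH(2^{-i}a,b).\]
Then $g$ is concave and $0\le g(a,b)\le(m+2)a$. For a probability vector $p$ on $L$ and a vector $U\in\mathbb R^L$, let
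\[R(p)=\frac8\eta\sum_{v\in L}x_v\sum_{u\in\Gamma(v)}g(p_u,p_v)+\sum_{v\in L}\sqrt{p_v/n},\]
\[F_U(p)=\langle U,p\rangle+R(p),\qquad \Phi(U)=\max_pF_U(p).\]
The square roots serve only to make the maximizer positive. Put $\rho=8\sigma(m+3)/\eta$.

\begin{Lemma}\label{lem:potential}
\textup{(a)} We have $0\le R\le\rho$. Hence $\max_vU_v\le\Phi(U)\le\max_vU_v+\rho$.

\noindent\textup{(b)} Any maximizer $\pi$ of $F_U$ has all entries positive. For every probability vector $p$,
\[\Phi(U)-F_U(p)\ \ge\ \frac8\eta\sum_{v\in L}x_v\sum_{u\in\Gamma(v)}D_{uv},\]
where $D_{uv}=\nabla g(\pi_u,\pi_v)\cdot(p_u,p_v)-g(p_u,p_v)\ge0$.
\end{Lemma}

\noindent\emph{Proof:} By \eqref{eq:row},
\[\sum_vx_v\sum_{u\in\Gamma(v)}g(p_u,p_v)\le(m+2)\sum_up_u\,x(\Gamma(u))\le(m+2)\sigma.\]
The square roots sum to at most $1$, so $0\le R\le\rho$. The bounds on $\Phi$ follow, the lower one by concentrating $p$ on a single link.

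Suppose $\pi$ has a zero entry, and move it a fraction $s$ of the way to the uniform vector. The square root at that entry gains a positive multiple of $\sqrt s$. By concavity, all other terms lose at most $O(s)$. For small $s$ this contradicts maximality.

Thus $F_U$ is differentiable at $\pi$, and its derivative in the direction $p-\pi$ is zero. So $F_U(\pi)-F_U(p)$ is the amount by which the tangent plane of $F_U$ at $\pi$ exceeds $F_U$ at $p$. This gap is the sum of the gaps of the individual terms. The linear term has gap zero, and the square roots have nonnegative gaps. By homogeneity, the gap of $g(p_u,p_v)$ is $D_{uv}$. \hfill$\square$

\subsection{An exchange inequality}

A maximum weight independent set is at least as good as the fractional schedule $x$ for the weights used to select it. The next lemma shows that it is nearly as good for every other weighting, with an error that the potential can absorb.

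\begin{Lemma}\label{lem:exchange}
Let $\pi$ maximize $F_U$, let $w\in[1/\kappa,1]^L$, and let $I$ be an independent set maximizing $\sum_{v\in I}w_v\pi_v$. Then, for every probability vector $p$,
\[\sum_{v\in L}w_vp_v\big((1-\eta)x_v-\mathbf 1_I(v)\big)\ \le\ \Phi(U)-F_U(p).\]
\end{Lemma}

\noindent\emph{Proof:} Put
\[y_v=w_v\pi_v,\qquad r_v=p_v/\pi_v,\qquad q_v=w_vp_v=y_vr_v.\]
We first compare $I$ with a single independent set $J$.

\medskip\noindent\emph{Step 1: overwriting on level sets.} Call an ordered pair $(u,v)\in I\times J$ a \emph{clash} if $u\in\Gamma(v)$ and $r_u<r_v$. Its \emph{loser} is the end with the smaller value of $y$, and is $u$ in case of a tie. Its \emph{cost} is
\[c_{uv}=\min(y_u,y_v)(r_v-r_u).\]

For $\lambda\ge0$ let $S=\{v:r_v>\lambda\}$. Start with $(I\setminus S)\cup(J\cap S)$, and delete the loser of every clash with $r_u\le\lambda<r_v$. No adjacent pair remains between the two parts, so the resulting set is independent. By the choice of $I$,
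\begin{equation}\label{eq:level}
y(J\cap S)-y(I\cap S)\le y(\text{deleted links}).
\end{equation}
Integrate over $\lambda\ge0$. The left side becomes $q(J)-q(I)$.

A link $u\in I$ is deleted from the first part on a union of intervals $[r_u,r_v)$ with a common left end. This union is the longest of the intervals. The same holds for a link $v\in J$ deleted from the second part, where the intervals have a common right end. So let each member of $I$, and each member of $J$, select a clash of largest cost among those it loses, if there is one. A link in $I\cap J$ does this separately in its two roles. Let $\mathcal P$ be the set of selected clashes. Then
\begin{equation}\label{eq:cost}
q(J)-q(I)\le C:=\sum_{(u,v)\in\mathcal P}c_{uv}.
\end{equation}

\medskip\noindent\emph{Step 2: the cost of one clash.} Consider a clash $(u,v)$ with cost $c$, loser $\ell$ and other end $\ell'$. We claim that
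\begin{equation}\label{eq:pair}
c^2\le4D_{uv}\,\big(3q_\ell+2c+q_{\ell'}/\sigma\big).
\end{equation}
Name the two ends $a,b$ so that $\pi_a\le\pi_b$. Let $s$ be the largest of $1,2,4,\ldots,2^m$ with $\pi_b/s\ge\pi_a$. One of the terms of $g(p_u,p_v)$ is $H(p_a,p_b/s)$, and $H(\pi_a,\pi_b/s)\ge\pi_a/2$. The other terms have nonnegative gaps, so \eqref{eq:gap} gives
\[D_{uv}\ge\frac{\pi_a^2(r_v-r_u)^2}{4(p_a+p_b/s)}.\]
The denominator is positive because $r_v>0$. Since $y_\ell\le y_a\le\pi_a$, we obtain
\[c^2\le y_\ell\pi_a(r_v-r_u)^2\le4D_{uv}X,\qquad\text{where }X=\frac{y_\ell}{\pi_a}\Big(p_a+\frac{p_b}s\Big).\]

If $\pi_b/s<2\pi_a$, then $X\le y_\ell(r_a+2r_b)\le3q_\ell+2c$.

Otherwise $s=2^m\ge\sigma\kappa$, by the maximality of $s$. Then $y_b\ge\pi_b/\kappa\ge2\pi_a>y_a$, so $\ell=a$ and $\ell'=b$. In this case
\[X=q_a+w_ap_b/s\le q_a+p_b/(\sigma\kappa)\le q_\ell+q_{\ell'}/\sigma.\]
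This proves \eqref{eq:pair}.

\medskip\noindent\emph{Step 3: summation.} Let $\theta=\eta/8$. By \eqref{eq:pair} and the inequality of arithmetic and geometric means,
\[c\le D_{uv}/\theta+\theta\big(3q_\ell+2c+q_{\ell'}/\sigma\big).\]
Each member of $I$ is the loser of at most one clash in $\mathcal P$. It is the other end of at most $\sigma$ such clashes, because it has at most $\sigma$ neighbors in $J$. The same holds for members of $J$. Writing $D_J=\sum_{v\in J}\sum_{u\in\Gamma(v)}D_{uv}$ and summing over $\mathcal P$, we get
\[(1-2\theta)C\le D_J/\theta+4\theta\big(q(I)+q(J)\big).\]
With \eqref{eq:cost}, this gives $(1-6\theta)q(J)\le(1+2\theta)q(I)+D_J/\theta$. Since $(1-6\theta)/(1+2\theta)\ge1-8\theta$,
\[(1-\eta)q(J)-q(I)\le\frac8\eta D_J.\]
Now take $J$ at random with marginals $x$, take expectations, and apply Lemma~\ref{lem:potential}(b). \hfill$\square$

\section{Lag and induced star number}\label{sec:lag}

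\begin{Theorem}\label{thm:lag}
Let $G_C$ be a conflict graph with induced star number $\sigma$, let $\tau$ be feasible, and let $0<\varepsilon<1$. There is a slotted schedule such that, for every link $v$ and every integer $t\ge0$,
\[N_v(0,t)\ \ge\ (1-\varepsilon)\tau_vt-\frac{8\sigma(\lceil\log_2\sigma\rceil+3)}{\varepsilon}.\]
\end{Theorem}

\noindent\emph{Proof:} Use Section~\ref{sec:rule} with $x=\tau$, $\eta=\varepsilon$ and $\kappa=1$, so that $\rho=A(\sigma)/\varepsilon$. After $t$ slots, let
\[U_v(t)=(1-\varepsilon)\tau_vt-N_v(0,t).\]
Let $\pi$ maximize $F_{U(t)}$, and let $I_{t+1}$ be an independent set of maximum $\pi$-weight. By Lemma~\ref{lem:exchange}, every probability vector $p$ satisfies
\[F_{U(t+1)}(p)=F_{U(t)}(p)+\sum_vp_v\big((1-\varepsilon)\tau_v-\mathbf 1_{I_{t+1}}(v)\big)\le\Phi(U(t)).\]
Thus $\Phi(U(t))$ never increases. By Lemma~\ref{lem:potential}(a), $U_v(t)\le\Phi(U(t))\le\Phi(0)\le\rho$. \hfill$\square$

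\bigskip\noindent Taking the first $K$ slots as a frame gives the following.

\begin{Corollary}\label{cor:frame}
Let $\tau\ne0$ be feasible and let $0<\varepsilon<1/2$. For every integer $K\ge A(\sigma)/(\varepsilon^2\tau_{\min})$ there is a frame of $K$ slots in which each link $v$ is active at least $(1-2\varepsilon)K\tau_v$ times.
\end{Corollary}

\noindent A clique with equal demands summing to one needs $K\ge1/\tau_{\min}$. So, for fixed $\sigma$ and $\varepsilon$, this frame length has the optimal order in the worst case.

\subsection{A guarantee for every window}

Under Theorem~\ref{thm:lag}, a link that has been served far ahead of its rate may later wait for a long time. To prevent this we discard surplus service, and we lower the weight of a link gradually as its queue empties.

\begin{Theorem}\label{thm:window}
There is an absolute constant $C_0$ with the following property. For every conflict graph, every feasible $\tau\ne0$ and every $0<\varepsilon<1$, there is a slotted schedule whose window lag at load $1-\varepsilon$ is at most
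\[\frac{C_0\,\sigma}{\varepsilon}\,\log\frac{2\min\{\Delta,\ \sigma/\tau_{\min}\}}{\varepsilon}.\]
\end{Theorem}

\noindent\emph{Proof:} We first show that a feasible vector $x$ with all entries at least $\xi>0$ has a schedule of window lag
\begin{equation}\label{eq:xi}
O\Big(\frac\sigma\varepsilon\log\frac{2\sigma}{\varepsilon\xi}\Big).
\end{equation}
Use Section~\ref{sec:rule} with this $x$, with $\eta=\varepsilon/4$ and with $\kappa=3/(\eta\xi)$. Put $\Lambda=\eta^{-1}\ln\kappa$, and define $h:\mathbb R\to\mathbb R$ by
\[h(\Lambda)=0,\qquad h'(z)=\min\{1,e^{\eta(z-\Lambda)}\}.\]
Then $h'(0)=1/\kappa$, and $h'$ changes by a factor of at most $e^\eta$ on any interval of length one.

Each link keeps a queue $Q_v\ge0$, initially zero. In each slot put $U_v=h(Q_v)$ and $w_v=h'(Q_v)\in[1/\kappa,1]$. Schedule the set $I$ of Lemma~\ref{lem:exchange}, and update
\[Q'_v=\max\{0,\ Q_v+a_v-\mathbf 1_I(v)\},\qquad a_v=(1-\varepsilon)x_v.\]
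Write $U'_v=h(Q'_v)$. Considering the cases $v\in I$ and $v\notin I$ separately, we find
\[h\big(Q_v+a_v-\mathbf 1_I(v)\big)-h(Q_v)\le w_v\big(e^\eta a_v-e^{-\eta}\mathbf 1_I(v)\big).\]
Truncation at zero adds at most $h(0)-h(-1)\le1/\kappa$. Also $e^{2\eta}(1-4\eta)\le1-2\eta$. Therefore
\begin{equation}\label{eq:drift}
U'_v-U_v\le e^{-\eta}w_v\big((1-\eta)x_v-\mathbf 1_I(v)\big)-e^{-\eta}\eta\,w_vx_v+1/\kappa.
\end{equation}

We show by induction that $\Phi(U)\le E:=2\rho+2$ in every slot. Initially $U\le0$, so this holds. Assume it holds for $U$, and let $p$ be a probability vector. Let $W=\{v:Q_v\ge\Lambda\}$.

Suppose $p(W)\ge1/2$. Since $w_v=1$ on $W$, inequality \eqref{eq:drift} and Lemma~\ref{lem:exchange} give
\[F_{U'}(p)\le F_U(p)+e^{-\eta}\big(\Phi(U)-F_U(p)\big)-\frac{e^{-\eta}\eta\xi}2+\frac{\eta\xi}3\le\Phi(U)\le E.\]
Here we used $F_U(p)\le\Phi(U)$ and $e^{-1/4}>2/3$.

Suppose instead $p(W)<1/2$. We have $U_v\le E$ for all $v$, $U_v\le0$ outside $W$, and $U'_v\le U_v+1$. Hence $F_{U'}(p)\le E/2+1+\rho=E$. This completes the induction.

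It follows that $h(Q_v)\le E$, and so $Q_v\le\Lambda+E$, at all times. The queue at time $s+t$ is at least $a_vt-N_v(s,s+t)$. The window lag is therefore at most $\Lambda+2\rho+2$, which proves \eqref{eq:xi}.

For the bound in terms of $\tau_{\min}$, delete the links of zero demand and take $x=\tau$. For the bound in terms of $\Delta$, note that a proper coloring with $\Delta+1$ colors makes the constant vector $1/(\Delta+1)$ feasible. Apply \eqref{eq:xi}, with $\varepsilon/2$ in place of $\varepsilon$, to the feasible vector
\[x_v=\Big(1-\frac\varepsilon2\Big)\tau_v+\frac{\varepsilon}{2(\Delta+1)}.\]
The result follows because $(1-\varepsilon/2)x_v\ge(1-\varepsilon)\tau_v$ and $\sigma\le\Delta$. \hfill$\square$

\section{Lower bounds}\label{sec:lower}

No bound on the lag can be independent of the induced star number.

\begin{Proposition}\label{prop:kneser}
For every $s\ge8$ there are a conflict graph with $\sigma\le s$ and a feasible $\tau$ such that every slotted schedule has lag at least $\frac1{18}\log_2s$ at every load $1-\varepsilon\ge1/2$.
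\end{Proposition}

\noindent\emph{Proof:} Let $k=\lfloor\log_8s\rfloor$. Take the Kneser graph on the $k$-subsets of a set of size $3k$, in which disjoint sets are adjacent. It has at most $8^k\le s$ vertices. The sets containing a uniformly random point form an independent set, so $\tau\equiv1/3$ is feasible. The chromatic number is $k+2$ by Lov\'asz's theorem \cite{Kneser}. Hence some link is idle in all of the first $k+1$ slots, and the lag is at least $(k+1)/6$. \hfill$\square$

\bigskip\noindent We turn to the dependence on $\varepsilon$. In a \emph{three-node network}, each link occupies at most three nodes, and two links conflict when they share a node. The independent sets are the matchings, and $\sigma\le3$.

We use the existence of assignment testers, in the following form (see \cite{Dinur}). There are a finite alphabet $\Sigma$ and a constant $\gamma>0$ with this property. For each finite set $Z$ and nonempty $\mathcal C\subseteq\{0,1\}^Z$, there is a nonempty list of constraints on Boolean variables indexed by $Z$ and on auxiliary $\Sigma$-valued variables, each constraint involving at most two variables, such that:
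\begin{itemize}
\item every word of $\mathcal C$ extends to an assignment satisfying all constraints;
\item an assignment whose restriction to $Z$ has Hamming distance $\delta|Z|$ from $\mathcal C$ violates at least a fraction $\gamma\delta$ of the constraints.
\end{itemize}
We also use cubic expanders \cite{Bollobas}. For some $\beta>0$ and every even order at least four, there is a cubic graph in which every set $S$ of at most half the vertices has at least $\beta|S|$ outgoing edges. The next lemma combines these facts by the expander replacement of Papadimitriou and Yannakakis \cite{PY}.

\begin{Lemma}\label{lem:gadget}
There is an absolute constant $C$ with the following property. Let $Z$ be finite and nonempty, and let $\emptyset\ne\mathcal C\subseteq\{0,1\}^Z$. There are an integer $N\ge1$ and a three-node network with distinct links $e(z,j)$, for $z\in Z$ and $1\le j\le N$, such that:
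\begin{enumerate}
\item[(a)] there are at most $CN|Z|$ nodes, each in at most $C$ links;
\item[(b)] for each $c\in\mathcal C$, some perfect matching contains $e(z,j)$ exactly when $c_z=1$;
\item[(c)] if a matching $M$ leaves $k$ nodes uncovered, then for some $c\in\mathcal C$ it contains at most $Ck$ links $e(z,j)$ with $c_z=0$.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof:} Take an assignment tester for $\mathcal C$, with $N$ constraints, and repeat each constraint $|Z|$ times. Introduce a $0$--$1$ unknown $y_{v,s}$ for each variable $v$ and each of its values $s$. Introduce also an unknown $y_{f,\alpha}$ for each constraint $f$ and each satisfying assignment $\alpha$ of its variables. For each $f$, write the equations
\[\sum_\alpha y_{f,\alpha}=1,\qquad y_{v,s}+\sum_{\alpha:\,\alpha(v)\ne s}y_{f,\alpha}=1,\]
where $v$ ranges over the variables of $f$ and $s$ over the values of $v$. They say that exactly one $\alpha$ is chosen, and that $y_{v,s}=1$ exactly when $s=\alpha(v)$. There are $O(N|Z|)$ equations, each of bounded length.

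For an unknown $y$, let $n_y$ be the number of equations containing it, increased by $N$ if $y=y_{z,1}$ for some $z\in Z$. Discard unknowns with $n_y=0$. For each remaining $y$, take a cubic expander $X_y$ with at least $n_y$ and at most $O(n_y)$ edges. Create a node for each incident vertex--edge pair of $X_y$. Each vertex gives a \emph{negative} link occupying its three incidences. Each edge gives a \emph{positive} link occupying its two incidences.

Create one further node for each equation. Add it to one positive link of each unknown in that equation, using each link at most once. Let $e(z,1),\ldots,e(z,N)$ be distinct positive links of $y_{z,1}$. Property (a) is immediate.

For (b), extend $c$ to a satisfying assignment, and hence to a solution of the equations. Use all positive links of $y$ if $y=1$, and all negative links of $y$ if $y=0$.

For (c), let $S_y$ be the set of vertices of $X_y$ whose links lie in $M$. Let $k_y$ be the number of uncovered incidence nodes of $X_y$. An edge leaving $S_y$ has an uncovered incidence at its outer end. So the smaller of $S_y$ and its complement has at most $k_y/\beta$ vertices.

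Set $y=0$ if $S_y$ contains at least half the vertices, and $y=1$ otherwise. Call a positive link of $y$ \emph{wrong} if it lies in $M$ and $y=0$, or lies outside $M$ and $y=1$. If $y=0$, a wrong link has both ends outside $S_y$. If $y=1$, a wrong link has both ends in $S_y$ or has an uncovered incidence. In either case $y$ has at most $(1+3/\beta)k_y$ wrong links.

An equation holds if its node is covered and lies in no wrong link. Hence $O(k)$ equations fail. Give each $z\in Z$ the value $y_{z,1}$. Give each auxiliary variable $v$ a value $s$ with $y_{v,s}=1$ if there is one, and any value otherwise. This assignment satisfies every constraint whose equations all hold, so it violates $O(k)$ of the $N|Z|$ constraints. Its restriction to $Z$ therefore differs from some $c\in\mathcal C$ in $O(k/N)$ places. If $e(z,j)\in M$ and $c_z=0$, then either this link is wrong or $z$ is one of those places. There are $O(k)$ such links. \hfill$\square$

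\begin{Theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every sufficiently small $\varepsilon>0$, some conflict graph with $\sigma\le3$ has a feasible demand vector for which every slotted schedule has lag at least $c_0/\varepsilon$ at load $1-\varepsilon$. The maximum degree of this graph is bounded by an absolute constant.
\end{Theorem}

\noindent\emph{Proof:} Fix an integer $K\ge1$. Let $Z=\{0,1\}^{2K}$, and let $\mathcal C$ consist of the $2K$ words $c^i=(z_i)_{z\in Z}$. Take the network of Lemma~\ref{lem:gadget}, and let $\tau$ be the average of the $2K$ perfect matchings in (b). The demands at each node sum to one, and $e(z,j)$ has demand $\sum_iz_i/(2K)$.

Consider any schedule, and put $D=\max_v\big(K\tau_v-N_v(0,K)\big)$. The links at one node receive at most $K$ slots in total, so $D\ge0$. By (a), each node is uncovered in at most $CD$ of the first $K$ slots.

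Assign a word of $\mathcal C$ to each of these slots by (c), and let $n_i$ be the number of slots assigned $c^i$. Call a use of $e(z,j)$ \emph{stray} if the word of its slot is $0$ at $z$. There are at most $C^3DN|Z|$ stray uses in all. The link $e(z,j)$ has at most $\sum_in_iz_i$ other uses. With $b_i=\frac12-n_i$, it follows that
\[\max\Big\{0,\sum_ib_iz_i\Big\}\le D+\#\{\text{stray uses of }e(z,j)\}.\]
The average of the right side over $z$ and $j$ is at most $(1+C^3)D$.

For the left side, note that $\sum_ib_i=0$ and $|b_i|\ge1/2$. For uniformly random $z$, the sum $Y=\sum_ib_i(2z_i-1)$ equals $2\sum_ib_iz_i$. It is symmetric, with $\mathbb EY^2\ge K/2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. H\"older's inequality gives $\mathbb E|Y|\ge\sqrt{K/6}$. So the average of the left side is $\frac14\mathbb E|Y|\ge\sqrt K/10$.

Thus $D\ge c_1\sqrt K$, where $c_1=1/(10(1+C^3))$. The lag at load $1-\varepsilon$ is at least $c_1\sqrt K-\varepsilon K$. For $\varepsilon\le c_1/2$, the choice $K=\lfloor c_1^2/(4\varepsilon^2)\rfloor$ makes this at least $c_1^2/(6\varepsilon)$. \hfill$\square$

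\section{Examples}\label{sec:examples}

\subsection{Primary interference and unit disk networks}

Under primary interference the conflict graph is a line graph, so $\sigma\le2$. Theorem~\ref{thm:lag} gives lag at most $64/\varepsilon$, however many links meet at a node.

A unit disk conflict graph has $\sigma\le5$; see \cite{Ganesan}. Here the lag is at most $240/\varepsilon$, for any density of links and any size of the region. In both models every load below capacity is allowed. For comparison, the row constraints guarantee loads $1/2$ and $1/5$, respectively.

\subsection{Hypergraph interference}

Ganesan \cite{Ganesan} suggests studying interference that cannot be described by pairs. Suppose we are given a family of minimal forbidden sets, each with at least two links. Call a set independent if it contains no forbidden set. Let $\Gamma(v)$ consist of the other links that share a forbidden set with $v$. Define $P_I$ and $\sigma$ by the formulas of Section~\ref{sec:model}, and let $\Delta=\max_v|\Gamma(v)|$, with both parameters again taken to be at least one.

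\begin{Proposition}
With these definitions, Theorems~\ref{thm:lag} and~\ref{thm:window} hold for hypergraph interference.
\end{Proposition}

\noindent\emph{Proof:} The proofs use three facts about independence. The first is $|I\cap\Gamma(v)|\le\sigma$, which holds by definition.

The second is that the set formed before \eqref{eq:level} is independent. A forbidden subset of it would have to meet both $I\setminus S$ and $J\cap S$. It would then contain both ends of a clash with $r_u\le\lambda<r_v$, but one of these ends was deleted.

The third is that the constant vector $1/(\Delta+1)$ is feasible. This follows by properly coloring the graph defined by $\Gamma$. \hfill$\square$

\section{Fractional chromatic number}\label{sec:frac}

Let $G$ be a graph with a nonzero vector $d$ of nonnegative integer vertex weights. Let $\chi(G,d)$ be the least number of independent sets, with repetition, that cover each vertex $v$ at least $d_v$ times. Let $\chi_f(G,d)$ be the value of the linear relaxation. The classical bound on their ratio is logarithmic in the independence number \cite{Lovasz75}. The next bound involves only a local invariant.

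\begin{Theorem}\label{thm:color}
Suppose $G$ has induced star number $\sigma$ and every positive entry of $d$ is at least $\mu>0$. With $a=A(\sigma)/\mu$,
\[\chi(G,d)\le\Big\lceil\big(\sqrt{1+a}+\sqrt a\,\big)^2\,\chi_f(G,d)\Big\rceil.\]
\end{Theorem}

\noindent\emph{Proof:} Let $T=\chi_f(G,d)$, so that $\tau=d/T$ is feasible. By Theorem~\ref{thm:lag}, the first $K$ slots cover $d$ if $(1-\varepsilon)K/T\ge1+a/\varepsilon$. This condition is equivalent to
\[\frac KT\ge\frac{1+a}{1-\varepsilon}+\frac a\varepsilon.\]
At $\varepsilon=\sqrt a/(\sqrt a+\sqrt{1+a})$ the right side equals $(\sqrt{1+a}+\sqrt a)^2$. \hfill$\square$

\bigskip\noindent Taking $d\equiv\mu$ gives, for the $\mu$-fold chromatic number and all integers $\mu\ge A(\sigma)$,
\[\chi_f(G)\le\frac{\chi_\mu(G)}\mu\le\Big(1+O\Big(\sqrt{\frac{\sigma\log2\sigma}{\mu}}\Big)\Big)\chi_f(G).\]
Thus the ratio $\chi_\mu/(\mu\chi_f)$ tends to one uniformly on every class of graphs that excludes a fixed induced star.

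The line graph of a hypergraph with edges of size at most $k$ has $\sigma\le k$. So, for fixed $k$, the chromatic index of such a multihypergraph is asymptotic to its fractional chromatic index whenever the least edge multiplicity tends to infinity, however slowly. Kahn proved this asymptotic equality for multigraphs of large fractional chromatic index, with no assumption on multiplicities \cite{Kahn}. He conjectured a list version for all $k$; see \cite[Conjecture~2.5]{Survey}. Our statement concerns only ordinary colorings with large multiplicities.

\section{Concluding remarks}

The induced star number measures the throughput lost by the row constraints. We have shown that it also bounds the price of using whole slots at any load below capacity, and that this price is an additive number of packets per link.

The schedules are centralized. Each slot requires the maximization of a concave function and a maximum weight independent set, and we make no claim about running time. Once a frame from Corollary~\ref{cor:frame} has been found, however, it can be stored and checked locally. Each link keeps $K$ bits and compares them with those of its neighbors. The length $K$ depends only on $\sigma$, $\varepsilon$ and $\tau_{\min}$.

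Two quantitative questions are not settled here. For fixed $\varepsilon\le1/2$, our bounds place the worst-case lag between the orders $\log\sigma$ and $\sigma\log\sigma$. We also do not know whether the window lag can be bounded in terms of $\sigma$ and $\varepsilon$ alone.

\end{document}
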